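# How Many Hidden Bonuses Explain an Arbitrary Ranking?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Shetiya, Bhore, Golia and Chakraborty [KDD'26] explain a ranking of $n$ tuples in $\mathbb R^d$ by a linear utility together with hidden additive bonuses. We ask how large the bonus budget can be before a ranking unrelated to the data also receives an explanation. For Gaussian tuples we answer this question in both of their models and in every dimension.

With group bonuses, the answer is $\Theta(n^{1-d/n})$ groups. Almost all rankings of any dataset need this many, and on Gaussian data a constant multiple explains all $n!$ rankings. A single hidden group starts to explain random rankings at the sharp threshold $n-d\sim n/\log_2n$. With individual bonuses, the largest number of tuples that can go without a bonus is $(1+o(1))\sqrt n\,U^{-1}(d\log d/\sqrt n)$, where $U$ is the upper-tail rate function in Ulam's problem on increasing subsequences.

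## 1 Introduction

An auditor who sees a ranking and the candidates' public attributes may try to reconstruct the scoring rule. Yan et al. [1] let the rule contain additive bonuses that depend on undisclosed attributes. Their problem SGBLR allows arbitrary bonuses for $k$ individuals, and their problem $g$-GBLR allows one bonus for each of $g$ hidden groups. They give exact algorithms, hardness results and integer programs, and they propose the resulting explanations as an auditing tool.

An explanation carries evidence only if an arbitrary ranking would have failed to get one. Yan et al. bound the number of groups because one group per candidate explains anything. We show that explanations can become vacuous much earlier, and we determine when.

> **Example 1 (Admission by lottery).** A committee publishes $d$ Gaussian attributes for each of $n$ applicants, ranks the applicants by lottery, and looks for a justification afterwards. If $d$ is constant, it needs $\Omega(n)$ groups. If $d=n/2$, then $O(\sqrt n)$ groups suffice, even if it chooses the ranking after seeing the data. Interpolation alone would use about $n/2$ groups.

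**Problem (Informal) Formulation.** How many bonuses, or bonus groups, does it take to explain a random ranking? How many groups does it take to explain every ranking?

### 1.1 Our Contributions

- We find the optimum of SGBLR on a random ranking of Gaussian tuples (Theorem 5). The number of tuples without a bonus is asymptotic to $2\sqrt n$ while $d=o(\sqrt n/\log n)$. It then passes through an explicit transition, and it is asymptotic to $\frac{\beta}{2\beta-1}d$ for $d=n^\beta$ with $\frac12<\beta\le1$.
- We show that $O(n^{1-d/n})$ groups explain every ranking of a Gaussian dataset (Theorem 10). The same theorem shows that no dataset does better by more than a constant factor, even for typical rankings.
- We find the leading constant for random rankings when $n-d=o(n)$. This gives a sharp threshold for every fixed $g$ (Corollary 11).

## 2 Preliminaries

**Data model.** A dataset is a matrix $X\in\mathbb R^{n\times d}$ with rows $t_1,\dots,t_n$. Let $V$ be its column space and let $m=n-d$. We call $X$ *Gaussian* if its entries are independent standard normals. Then $V$ has the law of $\ker P$, where $P$ is an $m\times n$ Gaussian matrix. Invertible affine changes of the attributes do not affect our problems, so the results cover any nondegenerate Gaussian law for the tuples.

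**Rankings and explanations.** The *chamber* of a ranking $\pi$ is $\mathcal C_\pi=\{y\in\mathbb R^n:y_{\pi(1)}>\dots>y_{\pi(n)}\}$. A weight vector $w\in\mathbb R^d$ and a bonus vector $b\in\mathbb R^n$ *explain* $\pi$ if $Xw+b\in\mathcal C_\pi$. Ties are not allowed. As in the problem definitions of [1], weights may have either sign.

**Definition 2.** $L(X,\pi)$ is the largest number of zero entries of $b$ in an explanation of $\pi$.

Thus SGBLR is feasible exactly when $k\ge n-L$. As observed in [1], $L$ is the maximum over $w$ of the length of a longest decreasing subsequence of the scores $\langle w,t_{\pi(i)}\rangle$.

**Definition 3.** $G(X,\pi)$ is the least number of distinct entries of $b$ in an explanation of $\pi$.

Subtracting the smallest bonus shows that $g$-GBLR, with no cap on group sizes, is feasible exactly when $G\le g+1$.

**Conventions.** We let $n\to\infty$ with $d=d(n)$, and *w.h.p.* means with probability $1-o(1)$. A random ranking is uniform and independent of $X$. For Gaussian $X$ it may be replaced by the identity. Logarithms are natural and $|\cdot|$ is the Euclidean norm. Constants $C,c>0$ may change between lines and depend at most on a fixed parameter $\eta$.

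We use the following form of Cover's count of linearly inducible orders [2].

**Lemma 4.** *For every integer $\lambda\ge1$, a subspace of $\mathbb R^n$ of dimension at most $D$ meets at most $n!\,\lambda^{D-n}\binom{n+\lambda-1}{n}$ chambers.*

*Proof.* Let $Q(n,D)$ be the largest number of strict orders taken by $n$ linear forms $y_1,\dots,y_n$ on $\mathbb R^D$. For distinct forms, these orders are the regions cut out by the hyperplanes $y_i=y_j$. Insert the hyperplanes $y_i=y_{n+1}$ one at a time. On each new hyperplane, the earlier ones cut out the arrangement of $y_1,\dots,y_n$. Hence
$$Q(n+1,D)\le Q(n,D)+nQ(n,D-1),\qquad Q(1,D),\,Q(n,0)\le1.$$
The claimed bound equals $\lambda^D\prod_{i=1}^{n-1}(1+i/\lambda)\ge1$, which satisfies the recurrence with equality. ∎

## 3 Results for SGBLR

For $x\ge2$, put
$$U(x)=2x\cosh^{-1}(x/2)-2\sqrt{x^2-4}.$$
This function increases continuously from $U(2)=0$, and $U(x)\sim2x\log x$ as $x\to\infty$.

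**Theorem 5.** *Let $1\le d\le n$, let $X$ be Gaussian and let $\pi$ be random. Then $L(X,\pi)/\ell\to1$ in probability, where*
$$\ell=\sqrt n\;U^{-1}\!\left(\frac{d\log d}{\sqrt n}\right).$$

The proof uses two known results. Let $\mathrm{LIS}_n$ be the length of a longest increasing subsequence of a uniform permutation of $[n]$.

**Proposition 6** ([3, 4]; [5], [6, Theorem 2]). *We have $\mathrm{LIS}_n/\sqrt n\to2$ in probability. For fixed $x>2$, we have $\Pr(\mathrm{LIS}_n\ge x\sqrt n)=e^{-(U(x)+o(1))\sqrt n}$.*

**Proposition 7** ([7]). *Fix a property of sequences that is inherited by subsequences. Let $Z$ be the largest length of a subsequence of $n$ independent random variables that has the property. Then*
$$\Pr(|Z-\mathbb EZ|\ge t)\le2\exp\big(-t^2/(2\,\mathbb EZ+t)\big).$$

Take $\pi$ to be the identity. Proposition 7 applies to $L$, since being decreasing under some $w$ is inherited by subsequences.

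By passing to subsequences in $n$, we may assume $d\log d/\sqrt n\to\Lambda\in[0,\infty]$. If $\Lambda<\infty$, then
$$d=o(\sqrt n),\qquad \tfrac12d\log n=(\Lambda+o(1))\sqrt n.\tag{1}$$
If $\Lambda=\infty$, then $\ell/\sqrt n\to\infty$ and
$$\ell\log(\ell^2/n)\sim d\log d,\qquad \log\ell\sim\log d.\tag{2}$$
Fix $0<\eta<1/2$.

### 3.1 Upper Bound

For fixed $d$, the comparison hyperplanes of [1] form about $n^{2d-2}$ regions. A union bound over all regions gives the wrong constant in the transition. We show that only about $n^{d/2}$ directions matter there.

**Lemma 8.** *W.h.p. $L\le(1+o(1))\ell$.*

*Proof.* Suppose first that $\Lambda=\infty$, and let $k=\lceil(1+\eta)\ell\rceil$. Apply Lemma 4 with $\lambda=k$ to each set of $k$ tuples. By (2),
$$\Pr(L\ge k)\le\binom nk4^kk^{d-k}\le(4en/k^2)^kk^d=e^{-(\eta+o(1))d\log d}.$$

Now suppose $\Lambda<\infty$. Fix $x>U^{-1}(\Lambda)$, and set $k=\lceil x\sqrt n/(1-\eta)\rceil$ and $M=\lceil\sqrt n\log n\rceil$. Cut $\mathbb R$ into $M$ intervals of equal Gaussian mass, called *cells*, numbered from left to right. Each has length greater than $1/M$. Take a $1/(M\log n)$-net of the unit sphere of size at most $(3M\log n)^d$. By (1), this bound is $e^{(\Lambda+o(1))\sqrt n}$.

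A $d\times d$ Gaussian matrix has norm above $2\sqrt d+t$ with probability at most $e^{-t^2/2}$. Take $t=2\sqrt{d\log n}$ and a union bound over sets of $d$ rows. It follows that w.h.p. every unit vector $u$ has $|\langle u,t_i\rangle|>\log n$ for fewer than $d$ indices $i$.

Assume this event, and suppose that a unit vector $w$ witnesses $L\ge k+d$. Let $w_0$ be the nearest net point. There are $k$ tuples of the witness whose scores under $w$ and $w_0$ differ by at most $1/M$. Let $c_1\ge\dots\ge c_k$ be their cells under $w$. Under $w_0$, the $j$th of them lies in cell $c_j-1$, $c_j$ or $c_j+1$. Call a position $j\ge2$ *tight* if $c_{j-1}-c_j\le2$.

If at most $\eta k$ positions are tight, the other positions form a decreasing subsequence under $w_0$ of length at least $x\sqrt n$. For fixed $w_0$, this has probability $e^{-(U(x)+o(1))\sqrt n}$.

Otherwise, describe $(c_j)$ by recording at each position either "not tight" or the difference $0$, $1$ or $2$, and then recording the set of values at non-tight positions. There are at most $4^k(2eM/k)^{(1-\eta)k}$ descriptions. For fixed $w_0$, this case has probability at most
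$$\binom nk4^k\Big(\frac{2eM}k\Big)^{(1-\eta)k}\Big(\frac3M\Big)^k\le\Big(\frac{24e^2n}{k^2}\Big)^k\Big(\frac kM\Big)^{\eta k}=e^{-\omega(\sqrt n)}.$$

Since $U(x)>\Lambda$, a union bound over the net gives $L<k+d$ w.h.p. Let $\eta\downarrow0$ and $x\downarrow U^{-1}(\Lambda)$. ∎

### 3.2 Lower Bound

We look for one direction that has a short decreasing subsequence in each of many boxes.

**Lemma 9.** *There is $C_0=C_0(\eta)$ with the following property. For integers $B,h\ge1$, let $\mu=(1-\eta)^2n/B^2$. Let $p$ be the probability that a uniform permutation of $\mathrm{Poisson}(\mu)$ length has a decreasing subsequence of length $h$. Put*
$$T_1=\log\frac{Bp(1-p)}{C_0\mu}.$$
*If $B\log(1/p)\le(1-\eta)(d-1)T_1$, then*
$$\Pr(L\ge Bh)\ge\eta e^{-C_0\mu/p^2}-e^{-cn}.$$

*Proof.* The hypothesis forces $d\ge2$ and $T_1>0$. Take a Poisson process of rate $(1-\eta)n$ on $[0,1]$, with an independent Gaussian tuple attached to each point. Except with probability $e^{-cn}$ it has at most $n$ points, and we identify its tuples with an initial segment of $t_1,\dots,t_n$.

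Cut the centered interval of Gaussian mass $1-\eta$ into intervals $I_1>\dots>I_B$ of equal mass. Choose $C_0(\eta)$ so that their lengths are at most $C_0/B$. For a unit vector $w$, let
$$R_j(w)=\{(x,t):\ (j-1)/B<x\le j/B,\ \langle w,t\rangle\in I_j\}.$$
Let $E_j(w)$ be the event that $R_j(w)$ contains $h$ points whose scores decrease with $x$. It has probability $p$, and events with different $j$ are independent. Let $Z$ be the fraction of the unit sphere on which all $B$ events hold. Then $\mathbb EZ=p^B$, and $Z>0$ yields a decreasing subsequence of length $Bh$.

Let $w,w'$ make an angle $\theta$. Given $\langle w,t\rangle$, the score $\langle w',t\rangle$ is normal with standard deviation $\sin\theta$. So $R_j(w)\cap R_j(w')$ contains a point with probability at most $C_0\mu/(B\sin\theta)$. If it contains none, then $E_j(w)$ and $E_j(w')$ must be witnessed in the two disjoint set differences, which has probability at most $p^2$. With $a=C_0\mu/(Bp^2)$ and $T=-\log\sin\theta$, we obtain
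$$\frac{\Pr(E_j(w)\cap E_j(w'))}{p^2}\le\min\Big\{\frac1p,\ 1+ae^T\Big\}\le\exp\Big(a+\frac T{T_1}\log\frac1p\Big).$$
The last inequality is immediate for $T\ge T_1$. For $T\le T_1$ it holds because $\log(1+ae^T)$ is convex, is at most $a$ at $0$, and equals $\log(1/p)$ at $T_1$.

For independent uniform $w,w'$, the density of $\sin\theta$ is proportional to $s^{d-2}/\sqrt{1-s^2}$. Its ratio to $s^{d-2}$ is increasing, so $\Pr(T\ge t)\le e^{-(d-1)t}$. Therefore
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le e^{aB}\,\mathbb Ee^{(1-\eta)(d-1)T}\le\frac{e^{aB}}\eta.$$
The lemma follows from $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

*Proof of Theorem 5.* By Lemma 8, only the lower bound remains. If $\Lambda=0$, one fixed direction suffices, by Proposition 6. In the other cases we use a consequence of Proposition 7: if $k\to\infty$ and $\Pr(L\ge k)\ge e^{-o(k)}$, then $\mathbb EL\ge(1-o(1))k$, and hence $L\ge(1-o(1))k$ w.h.p.

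Suppose $0<\Lambda<\infty$, and fix $2<x<U^{-1}(\Lambda)$. For a fixed integer $\mu_0$, take $h=\lceil x\sqrt{\mu_0}\rceil$ and $B=\lfloor(1-\eta)\sqrt{n/\mu_0}\rfloor$. Then $\mu\to\mu_0$ and $p\to p_0\in(0,1)$, where $p_0\ge\frac12\Pr(\mathrm{LIS}_{\mu_0}\ge h)$. By Proposition 6, we can choose $\mu_0$ so that $\log(1/p_0)<\Lambda\sqrt{\mu_0}$. Since $T_1\sim\frac12\log n$, equation (1) gives the hypothesis of Lemma 9. Thus $L\ge Bh\ge(1-\eta-o(1))x\sqrt n$ with probability bounded away from zero.

Suppose $\Lambda=\infty$ and $\ell=o(n)$. Take $h=1$ and $B=\lfloor(1-2\eta)\ell\rfloor$. Then $p\sim\mu\to0$. By (2), we have $T_1\sim\log d$ and $B\log(1/p)\sim(1-2\eta)d\log d$. Lemma 9 gives $\Pr(L\ge B)\ge e^{-O(\ell^2/n)}=e^{-o(\ell)}$.

In these two cases we let $\eta\downarrow0$, and in the first also $x\uparrow U^{-1}(\Lambda)$. Along any remaining subsequence we may assume $\ell=\Omega(n)$. Then (2) gives $\ell\sim d$, and $L\ge d$ because any $d$ tuples are linearly independent. ∎

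## 4 Results for $g$-GBLR

Throughout this section, $1\le d<n$ and
$$\Gamma=n^{1-d/n}=n^{m/n}.$$

**Theorem 10.**

*(a) For every $X$, at most a $2^{-n}$ fraction of the rankings have $G(X,\pi)\le\Gamma/22$.*

*(b) There is an absolute constant $C$ such that, for Gaussian $X$, w.h.p. every ranking has $G(X,\pi)\le C\Gamma$.*

*(c) Suppose $m=o(n)$ and fix $0<\eta<1$. For every $X$, at most a $(1-\eta+o(1))^n$ fraction of the rankings have $G(X,\pi)\le(1-\eta)\Gamma$. For Gaussian $X$ and random $\pi$, w.h.p. $G(X,\pi)\le\lceil(1+\eta)\Gamma\rceil$.*

**Corollary 11.** *Fix $g\ge1$ and $\eta>0$, and put $m_g=n\log(g+1)/\log n$. If $n-d\le(1-\eta)m_g$, then w.h.p. $g$ hidden groups explain a random ranking of a Gaussian dataset. If $n-d\ge(1+\eta)m_g$, then $g$ hidden groups explain an exponentially small fraction of the rankings of any dataset.*

*Proof.* We have $\Gamma=(g+1)^{m/m_g}$, so both claims follow from part (c). For the second, first append zero columns until $m=\lceil(1+\eta)m_g\rceil$. ∎

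Without bonuses, the corresponding threshold is $n-d\sim\log n$ [2, 8]. One hidden group moves it to $n/\log_2n$.

### 4.1 Lower Bounds

*Proof of (a) and the first half of (c).* Let $1\le q\le n$ be an integer. A vector with at most $q$ distinct entries is constant on the classes of some partition of $[n]$ into exactly $q$ classes. There are at most $q^n/q!$ such partitions. For each, the vectors $Xw+b$ form a subspace of dimension at most $d+q$. By Lemma 4 and $\lambda^q/q!\le e^\lambda$, the fraction of rankings with $G\le q$ is at most
$$q^n\lambda^{-m}e^\lambda\binom{n+\lambda}n.$$
For $\lambda=n$ this is at most $(4eq/\Gamma)^n$, which gives (a) because $8e<22$. For $\lambda=m=o(n)$ it is $(q/\Gamma)^ne^{o(n)}$. ∎

### 4.2 Explaining a Random Ranking

Our explanations use integer bonuses. We place a target $y$ well inside $\mathcal C_\pi$ and approximate it by a score vector plus an integer vector. The next lemma is proved in Appendix B.

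**Lemma 12.** *Fix $0<\eta\le1/2$. Let $X$ be Gaussian and $m=o(n)$. Let $q$ be an integer with $(1+\eta)^3\Gamma\le q\le n$, and put $\varepsilon=\eta q/(20n)$. Let $y\in\mathbb R^n$ satisfy $|y_i-\frac{q-1}2|\le\eta q/6$ for all $i$. With probability $1-o(1)$, uniformly in $y$, there are $v\in V$ and $z\in\{0,\dots,q-1\}^n$ with*
$$\|v\|_\infty\le q,\qquad\|v+z-y\|_\infty\le\varepsilon.$$

*Proof of the second half of (c).* Apply Lemma 12 with $q=\lceil(1+\eta)^3\Gamma\rceil$ and $y_{\pi(i)}=\frac{q-1}2+3\varepsilon(n-i)$. Consecutive targets differ by $3\varepsilon$, so $v+z\in\mathcal C_\pi$ and $G\le q$. Since $\eta$ can be arbitrarily small, the claim follows. ∎

### 4.3 Explaining Every Ranking

Lemma 12 is far too weak for a union bound over $n!$ rankings. We instead prove a covering statement on the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. Let $A(V,R,\varepsilon)$ be the image in $\mathbb T^n$ of
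$$\big(V\cap[-R,R]^n\big)+[-\varepsilon,\varepsilon]^n.$$

**Lemma 13.** *If $A=A(V,R,\varepsilon)$ has volume greater than $1/2$, then every ranking has $G\le4R+5n\varepsilon+1$.*

*Proof.* Put $y_{\pi(i)}=5\varepsilon(n-i)$. The sets $A$ and $y-A$ intersect. Hence $y=v+\xi+z$ with $v\in V$, $\|v\|_\infty\le2R$, $\|\xi\|_\infty\le2\varepsilon$ and $z\in\mathbb Z^n$. Then $v+z=y-\xi\in\mathcal C_\pi$. The entries of $z$ are integers in an interval of length at most $4R+5n\varepsilon$. ∎

We reach volume $1/2$ in two steps. Most of the attributes cover an exponentially small part of the torus, and a few reserved attributes spread this part around. The first step is proved in Appendix C.

**Lemma 14.** *There is an absolute constant $C_1\ge1$ such that, for Gaussian $X$ and $q=\lceil2\Gamma\rceil$, w.h.p.*
$$\operatorname{vol}A\big(V,\ q+1,\ q/(4n)\big)\ge n^{-2}e^{-C_1m}.$$

**Lemma 15.** *Let $A\subseteq\mathbb T^n$ be compact, of volume $a$. Let $W$ be the column space of an $n\times r$ Gaussian matrix $Y$. Suppose that $\sigma\ge\log^2n$, $r\to\infty$ and $a\sigma^{r/2}\to\infty$. Then w.h.p. $A+(W\cap[-\sigma^2,\sigma^2]^n)$ has volume $1-o(1)$ in $\mathbb T^n$.*

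*Proof.* Draw $x$ uniformly from $A$ and, independently, $w\sim N(0,\sigma^2I_r/r)$. Given $Y$, let $f$ be the density of $x+Yw$ on $\mathbb T^n$. Write $f_0=\mathbf 1_A/a$. For $u\in\mathbb Z^n$ we have, with $\pi=3.14\ldots$ in this display,
$$\hat f(u)=\hat f_0(u)\,e^{-2\pi^2\sigma^2|Y^{\mathsf T}u|^2/r},\qquad
\mathbb E|\hat f(u)|^2=|\hat f_0(u)|^2\Big(1+\frac{8\pi^2\sigma^2|u|^2}r\Big)^{-r/2}.$$
Let $s=\sigma|u|^2/r$. If $s\ge1$, the last factor is at most $\sigma^{-r/2}$. If $s\le1$, then $1+\sigma s\ge e^s$, so the factor is at most $e^{-\sigma|u|^2/2}$. We have $|\hat f_0|\le1$ and $\sum_u|\hat f_0(u)|^2=1/a$. By Parseval's identity,
$$\mathbb E\|f-1\|_2^2\le\frac{\sigma^{-r/2}}a+\sum_{u\ne0}e^{-\sigma|u|^2/2}\le o(1)+(1+3e^{-\sigma/2})^n-1=o(1).$$

Jointly over $w$ and $Y$, w.h.p. $|w|\le2\sigma$ and $\|Yw\|_\infty\le\sigma^2$. So the set $A'$ in the statement satisfies $\mathbb E\int_{A'}f=1-o(1)$. Finally, $\operatorname{vol}A'\ge\int_{A'}f-\|f-1\|_2$. ∎

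*Proof of (b).* Suppose first that $\Gamma\le\log^4n$, so that $m=o(n)$. Apply Lemma 12 with $\eta=1/2$ and $q=\lceil6\Gamma\rceil$. The permitted targets contain a unit cube. By Fubini's theorem, $A(V,q,q/(40n))$ has expected volume $1-o(1)$, and Lemma 13 gives the claim.

Now suppose $\Gamma>\log^4n$, so that $m=\omega(n/\log n)$. Let $r=\lceil16C_1n/\log n\rceil$. Then $r\le m$ for large $n$, and $n^{r/n}=O(1)$. If $d\le r$, then $\Gamma=\Omega(n)$ and the trivial bound $G\le n$ suffices.

Otherwise, let $V_1$ be spanned by the first $d-r$ columns and $W$ by the rest. Put $q=\lceil2n^{(m+r)/n}\rceil=O(\Gamma)$. By Lemma 14, w.h.p. $A(V_1,q+1,q/(4n))$ has volume
$$a\ge n^{-2}e^{-2C_1m}\ge e^{-3C_1m}.$$
Take $\sigma=\sqrt\Gamma$. Then $\sigma^{r/2}=\Gamma^{r/4}\ge e^{4C_1m}$, so Lemma 15 applies conditionally on $V_1$. Hence w.h.p. $A(V,q+1+\Gamma,q/(4n))$ has volume $1-o(1)$. Lemma 13 gives $G=O(\Gamma)$ for every ranking. ∎

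## 5 Related Work

**Realizable rankings.** Both models are due to Yan et al. [1], who study how to compute explanations. Cover [2] counted the rankings realizable without bonuses. Godland, Kabluchko and Thäle [8] study the associated random cones when $n-d$ has order $\log n$. Our counting bounds are short consequences of Cover's recurrence. The main work here is the construction of explanations that match them.

**Increasing subsequences.** The case $d=1$ of Theorem 5 is the solution of Ulam's problem by Logan and Shepp [3] and Vershik and Kerov [4]. Seppäläinen [5] identified $U$, following an upper bound on the tail by Kim; see also Deuschel and Zeitouni [6]. Poisson boxes along the diagonal go back to Hammersley [9]. Exceptional projections of Gaussian data are studied in projection pursuit [10, 11], mainly through the empirical distribution of the projected points. We know of no earlier result on the longest monotone subsequence over all projections.

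**Discrepancy and coverings.** Lemma 12 belongs to the line of work on random subset sums [12] and Gaussian discrepancy. The closest result we know is by Turner, Meka and Rigollet [13]. They use a second moment argument to show that an $m\times n$ Gaussian matrix with $m=o(n)$ typically has discrepancy of order $\sqrt n\,2^{-n/m}$. That result concerns one target and small codimension, whereas Theorem 10(b) needs all targets and every codimension.

Lemma 17 is a form of the energy method for projections [14]. Covering most of a torus and then completing the cover is Rogers's strategy for lattice coverings; see Ordentlich, Regev and Weiss [15]. The use of a positive definite periodization in Appendix C follows Banaszczyk [16].

## 6 Conclusion and Future Work

Theorems 5 and 10 give an auditor benchmarks for the two kinds of explanation. On any dataset, an explanation with fewer than $n^{1-d/n}/22$ bonus values is exponentially unlikely to arise by chance. On Gaussian data, the existence of one with $Cn^{1-d/n}$ values says nothing about the ranking.

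Three questions remain. We do not know the leading constant for $G$ outside the range $n-d=o(n)$. We do not know whether the threshold of Corollary 11 is also the threshold for explaining every ranking. Finally, our proofs show only that explanations exist, and a committee limited to polynomial time may need many more groups to find one.

## Appendix

### A. A Small-Ball Estimate

In the appendix, $\xi\in\mathbb R^n$ is independent of everything else. Its coordinates are independent, with the triangular density $(\varepsilon-|x|)_+/\varepsilon^2$, where $0<\varepsilon\le1/2$.

**Lemma 16.** *Fix $0<\eta\le1$. Let $z$ have independent integer coordinates, each taking any given value with probability at most $\alpha$. For all $x\in\mathbb R^n$, $\rho>0$ and $0\le M\le n$,*
$$\Pr\big(|z+\xi-x|\le\rho\sqrt n\big)\le(C\alpha\rho)^n+\big((1+\eta)\alpha\big)^n(C\rho/\varepsilon)^M.$$

*Proof.* The function $\varphi(t)=e^{-4t^2/\tau^2}$ has integral at most $\tau$, and its sum over any translate of $\mathbb Z$ is at most $1+\tau$. The density of $z_i+\xi_i$ is at most $\alpha/\varepsilon$. Hence
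$$\mathbb E\varphi(z_i+\xi_i-x_i)\le\alpha\min\{1+\tau,\tau/\varepsilon\}.$$
Define $\delta,\kappa>0$ by $(1+\delta)^2=1+\eta$ and $e^{4/\kappa^2}=1+\delta$, and take $\tau=\kappa\rho$. Markov's inequality, applied to $\prod_i\varphi(z_i+\xi_i-x_i)$, bounds the probability by
$$\big((1+\delta)\,\alpha\min\{1+\tau,\tau/\varepsilon\}\big)^n.$$
If $\tau\ge\delta$, the minimum is at most $(1+1/\delta)\tau$, which gives the first term. Otherwise it is at most $(1+\delta)\min\{1,\tau/\varepsilon\}$. This gives the second term, since $\min\{1,t\}^n\le t^M$. ∎

### B. Missing Details from Section 4.2

**Lemma 17.** *Let $s,s'$ be independent samples from a distribution with compact support $S\subseteq\mathbb R^n\setminus\{0\}$, and let $\theta$ be the angle between them. Then*
$$\Pr(\ker P\cap S\ne\emptyset)\ge1/\mathbb E(\sin\theta)^{-m}.$$

*Proof.* We may assume that $\mathcal E=\mathbb E(\sin\theta)^{-m}$ is finite. Put
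$$Z_\tau=\tau^{-m}\,\mathbb E_s\exp\Big(-\frac{|Ps|^2}{2\tau^2|s|^2}\Big).$$
Integrating over the rows of $P$ gives
$$\mathbb EZ_\tau=(1+\tau^2)^{-m/2},\qquad\mathbb EZ_\tau^2=\mathbb E\big((1+\tau^2)^2-\cos^2\theta\big)^{-m/2}\le\mathcal E.$$
Let $H$ be the event in the statement. By compactness, $Z_\tau\mathbf 1_{H^c}\to0$ pointwise as $\tau\to0$. These variables are bounded in $L^2$, so they also converge in $L^1$. Thus $1=\lim\mathbb EZ_\tau\mathbf 1_H\le\sqrt{\mathcal E\Pr(H)}$. ∎

*Proof of Lemma 12.* Note that $q\ge2$, and let $\bar q=(q-1)/2$. Choose the $z_i$ independently, with
$$\Pr(z_i=j)=\frac1q\Big(1+\frac{12(y_i-\bar q)(j-\bar q)}{q^2-1}\Big),\qquad j=0,\dots,q-1.$$
These probabilities lie between $(1-\eta)/q$ and $(1+\eta)/q$, and $\mathbb Ez_i=y_i$. Let $s=y-z-\xi$. Its coordinates are independent and centered, with
$$|s_i|\le q,\qquad\mathbb Es_i^2\ge(1-\eta)\frac{q^2-1}{12}\ge\frac{q^2}{32}.$$
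Any $v\in V$ in the support of $s$ satisfies the conclusion. If the support contains $0$, we are done. Otherwise, by Lemma 17, it suffices to prove $\mathbb E(\sin\theta)^{-m}\le1+o(1)$.

*Typical pairs.* Let $\zeta=\langle s,s'\rangle/(q|s|)$. Hoeffding's inequality, conditionally on $s$, gives $\Pr(|\zeta|\ge t)\le2e^{-t^2/2}$. Let $\mathcal G$ be the event that $|s'|^2\ge q^2n/64$ and $|\cos\theta|\le1/2$. This tail bound and Hoeffding's inequality for $|s'|^2$ give $\Pr(\mathcal G^c)\le e^{-cn}$. On $\mathcal G$,
$$(\sin\theta)^{-m}\le e^{m\cos^2\theta}\le e^{64m\zeta^2/n}.$$
Since $m=o(n)$, the right side has expectation $1+o(1)$.

*Nearly parallel pairs.* Condition on $s$. If $\sin\theta\le u\le1$, then $s'$ is within $uq\sqrt n$ of the centered segment of length $2q\sqrt n$ in direction $s$. It is therefore within $2uq\sqrt n$ of one of at most $2/u$ fixed points. Apply Lemma 16 with $\alpha=(1+\eta)/q$, $\rho=2uq$ and $M=m+2$. As $q^n\ge(1+\eta)^{3n}n^m$,
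$$\Pr(\sin\theta\le u)\le\frac2u\Big[(Cu)^n+(1+\eta)^{-n}n^2(Cu)^{m+2}\Big].$$
Since $m=o(n)$, there is $u_0=u_0(\eta)>0$ such that this is at most $e^{-cn}u^{m+1}$ for all $u\le u_0$ and large $n$. Summing over dyadic ranges, the event $\sin\theta\le u_0$ contributes at most
$$\sum_{j\ge0}(2^{-j-1}u_0)^{-m}e^{-cn}(2^{-j}u_0)^{m+1}\le2^{m+1}e^{-cn}=o(1).$$

*Remaining pairs.* These contribute at most $u_0^{-m}\Pr(\mathcal G^c)=o(1)$. All three estimates are uniform in $y$. ∎

### C. Missing Details from Section 4.3

*Proof of Lemma 14.* Take $V=\ker P$ and $\varepsilon=q/(4n)\le1/2$. Let $A$ be the set in the statement. Given $P$, which almost surely has full rank, let $h$ be the density of $P\xi$. Since $\xi$ is the difference of two independent uniform points of a cube, $h$ is continuous and positive definite. Define
$$\Phi(x)=\prod_{i=1}^n\frac{(q-|x_i|)_+}{q^2},\qquad F(x)=\Phi(x)\,h(Px),\qquad N(t)=\sum_{z\in\mathbb Z^n}F(t+z).$$

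The function $F$ is continuous, compactly supported and a product of positive definite functions. So $N$ is continuous with nonnegative Fourier coefficients, which implies $N(t)\le N(0)$. If $F(x)>0$, then $\|x\|_\infty\le q$ and $Px\in P[-\varepsilon,\varepsilon]^n$. Hence $N$ vanishes outside $A$, and
$$\operatorname{vol}A\ge\frac1{N(0)}\int F.\tag{3}$$

*The integral.* Let $s$ have density $\Phi$. Then $\int F$ is the value at $0$ of the density of $P(s+\xi)$. That density is continuous and positive definite, so it is largest at $0$. W.h.p. $\|P\|_F^2\le2mn$, and then $\mathbb E_{s,\xi}|P(s+\xi)|^2\le2q^2mn$. At least half the mass thus lies in the ball of radius $2q\sqrt{mn}$ in $\mathbb R^m$, whose volume is at most $(Cq\sqrt n)^m$. Consequently, w.h.p.
$$\int F\ge(Cq\sqrt n)^{-m}.\tag{4}$$

*The maximum.* The values of $\Phi$ on $\mathbb Z^n$ sum to $1$. Let $z$ have this distribution. Then $N(0)$ is the value at $0$ of the continuous density of $P(z+\xi)$. Smooth this density with a Gaussian of variance $\tau^2$, average over $P$, and let $\tau\to0$. Since $Px\sim N(0,|x|^2I_m)$ for fixed $x$, Fatou's lemma gives
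$$\mathbb E_PN(0)\le\mathbb E|z+\xi|^{-m}.$$

Apply Lemma 16 with $\eta=1$, $\alpha=1/q$, $\rho=uq$ and $M=m+1$. Since $(2/q)^n\le n^{-m}$,
$$\Pr\big(|z+\xi|\le uq\sqrt n\big)\le\min\big\{1,\ (Cu)^n+n(Cu)^{m+1}\big\}\le2n(Cu)^{m+1}.$$
It follows that
$$\mathbb E\Big(\frac{q\sqrt n}{|z+\xi|}\Big)^m\le1+\sum_{j\ge0}2^{(j+1)m}\cdot2n(C2^{-j})^{m+1}\le n\,e^{O(m)}.$$
By Markov's inequality, w.h.p. $N(0)\le n^2e^{O(m)}(q\sqrt n)^{-m}$. Together with (3) and (4), this proves the lemma. ∎
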